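# The price of a one-sided majorant: Deterministic complexity exponents of paraconcave minimization in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The high-order forward-backward algorithm (HiFBA) needs only a one-sided estimate of its smooth term: a majorant of power $p$, which characterizes $p$-paraconcave functions. We study the oracle complexity of this assumption for deterministic first-order methods on unconstrained problems in a fixed dimension $n\ge2$. Let $p\in(1,2]$ and $q=p/(p-1)$. Finding an $\varepsilon$-stationary point of a continuously differentiable $p$-paraconcave function with bounded initial gap takes $\varepsilon^{-\min\{n-1,q\}+o(1)}$ queries, and $\Theta(\varepsilon^{-q})$ queries if $n>q+1$. Hence HiFBA has the optimal deterministic exponent if and only if $n\ge q+1$; under the classical descent lemma, the threshold is $n=3$. We then show that functions with Hölder continuous gradients can be polynomially easier. If $n(n+1)/(n+3)<q\le n-1$, a deterministic boosted method attains an exponent strictly below $q$ on this subclass. For $p=3/2$ and $n=4$, the two complexities are $\varepsilon^{-3+o(1)}$ and $O(\varepsilon^{-2.99}\log(1/\varepsilon))$. The lower bound comes from an evasion game. The boosted method uses the fact that, away from stationary points, sublevel sets have small separators.

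## 1 Introduction

We consider the problem of finding a point $x$ with $\|\nabla f(x)\|\le\varepsilon$ for
$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$
where $f$ is continuously differentiable, $f(0)-\inf f\le\Delta$, and
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac Lp\|y-x\|^p,\qquad\forall x,y\in\mathbb R^n,\tag{1.2}$$
for some $p\in(1,2]$. Kabgani and Ahookhosh [1] call (1.2) the *high-order descent lemma*. They show that the existence of such a majorant is equivalent to $p$-paraconcavity, and they build on it the method HiFBA and a boosted variant for composite objectives $f+g$. Problem (1.1) is the case $g=0$. With $q=p/(p-1)$, HiFBA solves it in $O(\Delta L^{1/(p-1)}\varepsilon^{-q})$ iterations.

The same rate is known when $\nabla f$ is Hölder continuous with exponent $p-1$ [6, 15]. In that case the Taylor remainder is bounded on both sides, whereas (1.2) allows arbitrarily sharp concave ridges. This raises two questions. Can any boosting strategy improve the exponent of HiFBA on the class (1.2)? Is anything lost by passing from the Hölder class to this larger class?

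The complexity of finding stationary points has mostly been studied under two-sided assumptions. For Lipschitz gradients, gradient descent is optimal when the dimension grows with $1/\varepsilon$ [5]. The study of fixed dimensions goes back to Vavasis [14]; see also [4, 7]. Hollender and Zampetakis [10] gave a deterministic method on $\mathbb R^n$ with $O(\varepsilon^{-(n-1)})$ queries, proved it optimal for $n=2$, and asked about $n\ge3$. Recently, gradient descent was shown to be optimal among randomized methods for $n\ge7$ [16], and up to logarithms for $n\ge6$ [17]. The latter work also obtains smaller randomized exponents for $3\le n\le5$ and determines the deterministic exponent on the unit cube for $n\ge4$; see [18] for box constraints with a Lipschitz Hessian. These results do not determine the complexity of the class (1.2), and we know of no earlier separation between this class and its Hölder subclass for problem (1.1).

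### 1.1 Contribution

All results concern deterministic methods for (1.1), with $n\ge2$ and $p\in(1,2]$ fixed. Only oracle calls are counted, and constants depend on $n$ and $p$.

**(i) The exponent of the paraconcave class.** The complexity under (1.2) is $\varepsilon^{-\min\{n-1,q\}+o(1)}$, and it is $\Theta(\varepsilon^{-q})$ if $n>q+1$ (Theorem 4.4). For $p=2$, the exponent reaches $2$ in dimension three. The upper bound adapts the trapping method of [4, 10]. For the lower bound, we convert an evasion game with growing obstacles into a resisting oracle. The game is related to Conway's angel problem [8]. Our strategy borrows the hierarchy of scales used for that problem in [3, 11] and the idea of unpredictable paths from [2, 19], which also appears in [4].

**(ii) A boosted method for Hölder gradients.** If $n(n+1)/(n+3)<q\le n-1$, we give a deterministic method whose exponent on the Hölder class is strictly smaller than $q$ (Theorem 5.4). It first certifies that $f$ is large on a set of codimension two. Either a nearby stationary point exists, or this set forces the sublevel set to have a tree structure, in which the method performs a binary search. The ingredients are the deformation argument of critical point theory [13] and separator search on graphs [12].

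**(iii) A separation.** For the pairs $(n,p)$ in (ii), HiFBA has the optimal exponent on the paraconcave class but not on the Hölder class (Corollary 5.5). These pairs include $p=1+1/k$, $n=k+2$ for every integer $k\ge2$. They do not include $p=2$, $n=3$, where we leave the Lipschitz class open.

### 1.2 Organization

Section 2 fixes the oracle model and notation. Sections 3 and 4 prove the upper and lower bounds under a high-order majorant. Section 5 develops the boosted method and proves the separation. Section 6 concludes, and Appendix A contains two auxiliary lemmas.

## 2 Preliminaries and notation

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf B(x;r)$ for the open ball with center $x$ and radius $r$. Throughout,
$$n\ge2,\qquad p\in(1,2],\qquad q=\frac p{p-1},\qquad \alpha=\min\Big\{1,\frac{n-1}q\Big\}.$$
The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $n$ and $p$.

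**Fact 2.1 (Hölderian descent lemma)** [15, Lemma 1]. If $\|\nabla\psi(x)-\nabla\psi(y)\|\le L\|x-y\|^{p-1}$ for all $x,y$, then
$$|\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle|\le\frac Lp\|y-x\|^p,\qquad\forall x,y\in\mathbb R^n.$$

Replacing $f$ by $x\mapsto f(sx)/(\varepsilon s)$, where $s=(\varepsilon/L)^{1/(p-1)}$, normalizes $L$ and $\varepsilon$ to $1$ in both classes. It turns $\Delta$ into
$$T=\Delta L^{1/(p-1)}\varepsilon^{-q}.\tag{2.1}$$

**Definition 2.2 (Oracle complexity).** For $T\ge1$, let $\mathcal M(T)$ be the class of $f\in\mathcal C^1(\mathbb R^n)$ that satisfy (1.2) with $L=1$ and $f(0)-\inf f\le T$. Let $\mathcal H(T)\subseteq\mathcal M(T)$ be the subclass satisfying $\|\nabla f(x)-\nabla f(y)\|\le\|x-y\|^{p-1}$ for all $x,y$. A *query* at $x$ returns $(f(x),\nabla f(x))$. We denote by $N_{\mathcal M}(T)$ the least $N$ such that some deterministic method, for every $f\in\mathcal M(T)$, finds a point with $\|\nabla f(x)\|\le1$ among its first $N$ queries. The number $N_{\mathcal H}(T)$ is defined likewise.

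Every method below stops as soon as it queries such a point.

A *box* is a product of compact intervals, some of which may be single points. A *$\delta$-grid* of a box is a product of finite subsets of these intervals that contain the endpoints and have gaps at most $\delta$.

**Lemma 2.3 (Grid estimates).** Let $\psi$ be continuously differentiable near a box $E$, let $\mathcal N$ be a $\delta$-grid of $E$, and put $e(x,y)=\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle$.

**(a)** If $e(x,y)\le\Lambda\|y-x\|^p$ on $E\times E$, then $\min_{\mathcal N}\psi\le\min_E\psi+\Lambda(\sqrt n\delta)^p$.

**(b)** If $|e(x,y)|\le\Lambda\|y-x\|^p$ on $E\times E$, then the piecewise affine interpolant of $\psi$ on a triangulation of the grid cells differs from $\psi$ by at most $\Lambda(\sqrt n\delta)^p$.

*Proof.* (a) Let $x$ minimize $\psi$ on $E$. Choose $y\in\mathcal N$ within distance $\sqrt n\delta$ that agrees with $x$ in each coordinate in which $x$ is at an endpoint. The other partial derivatives vanish at $x$, so $\psi(y)-\psi(x)=e(x,y)$.

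(b) If $x=\sum\lambda_iv_i$ lies in a simplex with vertices $v_i$, then $\sum\lambda_i\psi(v_i)-\psi(x)=\sum\lambda_ie(x,v_i)$. ∎

**Fact 2.4 (Graphs and covers)** [9, Proposition 1.33 and Section 1.A]. Let $\Gamma$ be a connected graph, viewed as a topological space.

**(a)** A loop in a subgraph that is null-homotopic in $\Gamma$ is null-homotopic in that subgraph.

**(b)** The universal cover of $\Gamma$ is a tree. A continuous map from a connected polyhedron to $\Gamma$ lifts to this tree if it sends every loop to a null-homotopic loop.

We also use that every finite tree has a *centroid*, a vertex whose removal leaves components with at most half of the vertices.

## 3 Upper bounds under a high-order majorant

In this section, we show that the parallel trap of Hollender and Zampetakis [10] needs only the one-sided inequality (1.2).

**Theorem 3.1 (Upper bound).** $N_{\mathcal M}(T)\le CT^\alpha$ for all $T\ge1$.

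*Proof.* HiFBA with $g=0$ and step-size $1/2$ moves from $x$ by the distance $(\|\nabla f(x)\|/2)^{1/(p-1)}$ along $-\nabla f(x)$. By (1.2), this decreases $f$ by at least $2^{-q}\|\nabla f(x)\|^q$. Hence $N_{\mathcal M}(T)\le CT$, and it remains to prove the bound $CT^{(n-1)/q}$.

Call $y$ *$\kappa$-reachable* from $x$ if $f(y)\le f(x)-\kappa\|y-x\|$. This relation is transitive. We construct cubes $Z_j$ of side $h_j=(3/4)^jh_0$, points $x^j\in Z_j$, and numbers $\kappa_j\in[1/4,1/2]$ such that
$$\text{no point of }\partial Z_j\text{ is }\kappa_j\text{-reachable from }x^j.\tag{3.1}$$
This holds for $x^0=0$, $\kappa_0=1/4$, and $Z_0=[-4T-1,4T+1]^n$. We stop once $\sqrt n\,h_j\le t_0:=2^{-1/(p-1)}$.

Put $\lambda=(3/4)^{(p-1)/2}$ and $\delta_j=c_0(\lambda^jh_j)^{1/p}$, with $c_0>0$ chosen below. Slice $Z_j$ at one quarter and at three quarters of each edge, and query a $\delta_j$-grid of each of these $2n$ slices. Among $x^j$ and the grid points that are $\kappa_j$-reachable from it, let $x^{j+1}$ have the least value. By transitivity, no other grid point and no point of $\partial Z_j$ is $\kappa_j$-reachable from $x^{j+1}$. In each coordinate, remove from $Z_j$ the end quarter farther from $x^{j+1}$. This gives $Z_{j+1}$.

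Each new facet lies in a slice $E$ at distance at least $h_j/4$ from $x^{j+1}$. We have
$$\|u+v\|\le\|u\|+\Big\langle\frac u{\|u\|},v\Big\rangle+\frac{\|v\|^2}{2\|u\|},$$
and $h_j$ is bounded below. Hence $\psi=f+\kappa_j\|\cdot-x^{j+1}\|$ satisfies the hypothesis of Lemma 2.3(a) on $E$ with a constant depending only on $n$ and $p$. It follows that $\psi>f(x^{j+1})-C_1\delta_j^p$ on $E$. Thus (3.1) holds at step $j+1$ with
$$\kappa_{j+1}=\kappa_j+4C_1\delta_j^p/h_j=\kappa_j+4C_1c_0^p\lambda^j.$$
For small $c_0$, all $\kappa_j$ are at most $1/2$.

Suppose that the final point $x$ has $\|\nabla f(x)\|>1$. By (1.2), the points $x-t\nabla f(x)/\|\nabla f(x)\|$ with $0\le t\le t_0$ are $\frac12$-reachable from $x$. One of them lies on the boundary of the final cube, contradicting (3.1).

There are $O(1+\log T)$ steps, and $h_j/\delta_j=c_0^{-1}h_0^{1/q}(3/4)^{j/(2q)}$. The number of queries is therefore at most $1+2n\sum_j(2+h_j/\delta_j)^{n-1}\le CT^{(n-1)/q}$. ∎

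## 4 Lower bounds under a high-order majorant

A resisting oracle can move its minimizer away from the queries while lowering the minimum value at unit rate. After $k$ units of time, an old answer lies at least about $k$ above the minimum. The majorant then excludes the minimizer from a ball of radius about $k^{1/p}$ around that query. We show that avoiding these growing balls is sufficient.

### 4.1 An evasion game

**Definition 4.1 (Evasion game).** Fix integers $3\le\tau\le T$, and put $s_i=i\tau$ and $Q=\lfloor T/\tau\rfloor$. An evader successively chooses $z_0=0,z_1,\dots,z_T\in\mathbb R^n$ with $\|z_{t+1}-z_t\|\le1$. For $i=1,\dots,Q$, an opponent announces a point $x^i$ at time $s_{i-1}$. This point *blocks* a pair $(t,z)$ if
$$t\ge s_i\qquad\text{and}\qquad\|z-x^i\|<40(1+t-s_i)^{1/p}.$$
The evader wins if no pair $(t,z_t)$ is blocked.

**Lemma 4.2 (Winning strategy).** For each $\delta>0$ there is $C_\delta$ such that the evader has a winning strategy whenever $\tau\ge C_\delta T^{1-\alpha+\delta}$. If $n>q+1$, it suffices that $\tau\ge C$.

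*Proof.* Put $m=n-1$. If $m>q$, we may assume $\delta<m/q-1$. The evader uses $z_t=(t/2,y(t))$, where $y:[0,\infty)\to\mathbb R^m$ is $\frac12$-Lipschitz and $y(0)=0$.

*Step 1: one test per announced point.* Write $x^i=(x^i_1,\hat x^i)\in\mathbb R\times\mathbb R^m$. Let $t_i$ be the point of $[s_i,T]$ nearest to $2x_1^i$, and put $\ell_i=t_i-s_{i-1}\in[\tau,T]$.

Suppose that $x^i$ blocks $(t,z_t)$, and put $w=1+t-s_i$. Then $|t-t_i|<80w^{1/p}$, so $w\le\ell_i+80w^{1/p}$ and hence $w\le C\ell_i$. Since $\|y(t_i)-\hat x^i\|<80w^{1/p}$, we obtain
$$\|y(t_i)-\hat x^i\|\le A\ell_i^{1/p}\tag{4.1}$$
for a constant $A=A(p)$. We say that $i$ is *hit* if (4.1) holds. It suffices to avoid all hits.

*Step 2: knots.* Fix an integer $M\ge3$ with $M^\delta\ge9\cdot2^m$. Put $K_b=M^b\tau/3$, and let $B$ be the largest index with $K_B\le T$. We take $y=\sum_{b=0}^By_b$, where $y_b$ is continuous and affine on each interval $I_{b,j}=[jK_b,(j+1)K_b)$, with *knots*
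$$\xi_{b,j}=y_b(jK_b)\in\Xi_b:=[-v_bK_b,v_bK_b]^m,\qquad v_b=\frac{2^{-b}}{8\sqrt m}.$$
Every choice of knots gives a $\frac12$-Lipschitz function.

The knots with $j\le2$ are set to zero. For $j\ge3$, the knot $\xi_{b,j}$ is chosen at time $(j-2)K_b$, before it affects the path. At that time, all knots of higher levels that affect $I_{b,j-1}\cup I_{b,j}$ have been chosen. Indeed, such a knot $\xi_{b',J}$ satisfies $(J-1)K_{b'}\le jK_b$, so $(J-2)K_{b'}\le(j-3)K_b$.

*Step 3: loads.* The *class* of $i$ is the largest $b$ with $3K_b\le\ell_i$; it lies in $\{0,\dots,B\}$. For $I=I_{b,j}$, let $\mathcal Q(I)$ be the set of indices $i$ of class at least $b$ with $t_i\in I$. Each such point is announced at time
$$s_{i-1}\le t_i-3K_b<(j-2)K_b.$$
So $\mathcal Q(I)$ is known before $\xi_{b,j}$ is chosen, and it is empty for $j\le2$.

Regard the points in $\mathcal Q(I)$ as fixed. Keep the actual knots of levels above $b$, and replace all other knots by independent uniform points of their cubes. Let $\Lambda^-(I)$ be the expected number of hits in $\mathcal Q(I)$. Define $\Lambda^0(I)$ in the same way, but keeping also the actual $\xi_{b,j}$. Define $\Lambda(I)$ by keeping both $\xi_{b,j}$ and $\xi_{b,j+1}$.

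The evader chooses $\xi_{b,j}$ so that
$$\Lambda(I_{b,j-1})\le3\Lambda^0(I_{b,j-1}),\qquad\Lambda^0(I_{b,j})\le3\Lambda^-(I_{b,j}).$$
These conditions involve only available information. By Markov's inequality, each fails with probability at most $1/3$ for a uniform knot, so a suitable choice exists. Consequently $\Lambda(I)\le9\Lambda^-(I)$ for every $I$.

*Step 4: the estimate.* An index of class exactly $b$ has $\ell_i<3K_{b+1}$. Hence $\mathcal Q(I_{b,j})$ contains at most $5K_{b+1}/\tau$ such indices. One of the two knots defining $y_b(t_i)$ has coefficient at least $1/2$. Conditioning on all other knots shows that each such index contributes at most
$$\pi_b=C\,2^{bm}\big(K_{b+1}^{1/p}/K_b\big)^m$$
to $\Lambda^-(I_{b,j})$. The indices of higher class contribute at most $\Lambda(I')$, where $I'$ is the interval of level $b+1$ containing $I_{b,j}$. For $b=B$ there are no such indices. Therefore
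$$\Lambda(I_{b,j})\le9\Lambda(I')+45\pi_bK_{b+1}/\tau.$$
Iterating and using $(9\cdot2^m)^b\le K_b^\delta$ gives
$$\Lambda(I_{0,j})\le\frac{C_\delta}\tau\sum_{b=0}^BK_b^{\,1-m/q+\delta}.$$
The sum is bounded if $m>q$, and it is at most $C_\delta T^{1-\alpha+\delta}$ otherwise. Under the stated condition on $\tau$, we get $\Lambda(I_{0,j})<1$. But $\Lambda(I_{0,j})$ is the actual number of hits with $t_i\in I_{0,j}$, so there are none. ∎

### 4.2 A resisting oracle

The oracle must give low answers wherever the evader may later go. We therefore place a basin at every possible future position and fill its bottom so that it drains toward the present position.

For $k,u\ge0$, let
$$\theta(k,u)=\begin{cases}2k+u^2/(8k),&u<4k,\\ u,&u\ge4k.\end{cases}$$
For integers $0\le s\le t\le T$ and $z\in\mathbb R^n$, define the *piece*
$$P_{s,t,z}(x)=-t+u+\theta(t-s,u),\qquad u=\tfrac1{10}\|x-z\|^p.$$
Directly from the definition,
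$$-T\le t-2s\le P_{s,t,z}(x)\le t-2s+2u,\tag{4.2}$$
$$P_{s,t,z}(x)=-t+2u\quad\text{if }u\ge4(t-s).\tag{4.3}$$
By Lemma A.1, the pieces have Hölder continuous gradients with a common constant, and $\|\nabla P_{s,t,z}(x)\|>1/10$ whenever $\|x-z\|\ge1$.

**Proposition 4.3 (From evasion to complexity).** If the evader has a winning strategy for $(T,\tau)$, then $N_{\mathcal M}(CT)\ge Q$.

*Proof.* Consider a deterministic method that makes $Q-1$ queries. We prepend the query $x^1=0$, and we may assume that $x^1,\dots,x^Q$ are distinct. The method plays the opponent: it announces $x^i$ at time $s_{i-1}$ and receives the answer at time $s_i$.

Call $(t,z)$ *alive at time $s$* if $s\le t\le T$ and there is a sequence $w_s=z_s,w_{s+1},\dots,w_t=z$, with steps of length at most one, such that no pair $(k,w_k)$ with $k>s$ is blocked by a point $x^j$ with $s_j<s$. The alive pairs form a nonempty compact set. Define
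$$F_s=\min\{P_{s',t,z}\mid 0\le s'\le s,\ (t,z)\text{ alive at time }s'\}.$$
At time $s_i$, choose a piece $P^i$ attaining $F_{s_i}(x^i)$, and answer $f_i=P^i(x^i)$ and $g_i=\nabla P^i(x^i)$. The evader wins the resulting game. We verify two properties of the answers.

*Old answers do not change.* Let $s>s_i$, and let $(t,z)$ be alive at time $s$. Prefixing the evader's own path shows that $(t,z)$ was alive at time $s_i$. It is not blocked by $x^i$, so $\frac1{10}\|x^i-z\|^p\ge4(t-s_i)$. By (4.3),
$$P_{s,t,z}(x^i)=P_{s_i,t,z}(x^i)\ge F_{s_i}(x^i).$$
Hence $F_T(x^i)=f_i$ for all $i$.

*All gradients are large.* Write $P^i=P_{s,t,z}$, and suppose that $\|x^i-z\|<1$. Every $z'$ with $\|z'-z\|\le1$ then satisfies $\frac2{10}\|x^i-z'\|^p<1$. There are three cases.

- If $t>s$, the preceding pair $(t-1,z')$ on an admissible sequence is alive at time $s$. By (4.2), $P_{s,t-1,z'}(x^i)<t-2s\le P^i(x^i)$, contradicting minimality.
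- If $t=s<s_i$, then $z=z_s$, and (4.2) gives $P_{s+1,s+1,z_{s+1}}(x^i)<-s\le P^i(x^i)$, again a contradiction.
- If $t=s=s_i$, then $x^i$ blocks $(s_i,z_{s_i})$, which is impossible.

Thus $\|g_i\|>1/10$ for all $i$.

Since $-T\le F_T\le P^i$ and $F_T(x^i)=f_i$, Fact 2.1 shows that the hypotheses of Lemma A.2 hold. We obtain $f\in\mathcal C^1(\mathbb R^n)$ that agrees with all answers, satisfies (1.2) with $L=L(p)$, and is at least $-T-1$. Moreover, $f(0)=f_1\le P_{0,0,0}(0)=0$. The method therefore fails for the parameters $L(p)$, $\Delta=T+1$, and $\varepsilon=1/10$. The normalization (2.1) completes the proof. ∎

**Theorem 4.4 (Complexity of the paraconcave class).** Let $n\ge2$ and $p\in(1,2]$. For every $\delta>0$ there is $c_\delta>0$ such that
$$c_\delta T^{\alpha-\delta}\le N_{\mathcal M}(T)\le CT^\alpha,\qquad\forall T\ge1.$$
If $n>q+1$, then $cT\le N_{\mathcal M}(T)\le CT$. In particular, for fixed $L$ and $\Delta$, the deterministic complexity of (1.1) under (1.2) is $\varepsilon^{-\min\{n-1,q\}+o(1)}$.

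*Proof.* We may assume that $\delta<\alpha$ and that $T$ is large. Apply Proposition 4.3 with the smallest $\tau$ allowed by Lemma 4.2, and use the monotonicity of $N_{\mathcal M}$. The upper bounds are Theorem 3.1, and the last statement follows from (2.1). ∎

## 5 A boosted method under Hölder continuity

In this section, $f\in\mathcal H(T)$. A Hölder bound lets us locate any stationary point in a bounded region by exhaustive search, whether it is a minimizer, a saddle, or a maximizer. Such a search ends the run, so its cost is paid only once. The method may therefore proceed as if there were no stationary point nearby, provided that it detects when this assumption fails.

**Assumption 5.1 (Parameters).** The exponents $r,d,\eta$ satisfy $1/p\le r\le d\le1$ and $0<\eta\le d$. The number $K$ is sufficiently large in terms of $n,p,\eta$, and
$$R=K^r,\qquad D=K^d,\qquad\sigma=K^\eta,\qquad a=D/\sigma.$$

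Let $\omega(y)=\sqrt{1+\|y\|^2}-1$. Given an anchor $x^0$ and a current point $x$, we use
$$F=f+\tfrac1{16}\,\omega(\cdot-x^0),\qquad G=F+\tfrac1{16}\,\omega(\cdot-x).$$
Then $G\ge F\ge f$ and $G(x)=F(x)$. For $\Phi\in\{F,G\}$, we have $\|\nabla\Phi-\nabla f\|\le1/8$, and $\nabla\Phi$ has Hölder constant at most $2$.

A *descent step* for $\Phi$ moves from $y$ by the distance $t_1=(3/16)^{1/(p-1)}$ in the direction $e=-\nabla\Phi(y)/\|\nabla\Phi(y)\|$. It is a HiFBA step with a normalized step-size. Unless the method stops at $y$, we have $\|\nabla\Phi(y)\|>7/8$, and Fact 2.1 gives
$$\Phi(y+te)\le\Phi(y)-t/2,\qquad0\le t\le t_1.\tag{5.1}$$

### 5.1 Tree structure of sublevel sets

Tile $\mathbb R^n$ by the closed cubes of the lattice $R\mathbb Z^n$, called *blocks*. Let $S$ be the union of their $(n-2)$-dimensional faces. Let $\Gamma$ be the graph formed by the segments joining the centers of blocks that share a facet. The *star* of a vertex is the union of the closed half-edges at that vertex.

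We define $\pi:\mathbb R^n\setminus S\to\Gamma$ as follows. For $y$ in a block with center $o$, let $\mu_1\ge\mu_2$ be the two largest of the numbers $2|y_k-o_k|/R$. Then $\mu_2<1$. With $o'$ the center of a facet of the block nearest to $y$, set
$$\pi(y)=o+\frac{\mu_1-\mu_2}{1-\mu_2}(o'-o).$$
This map is well defined and continuous. It sends each block into the star of its center, and $\pi(y)$ is the center of a facet exactly when $y$ lies on that facet.

Let $X$ be a cube made of blocks with $\mathbf B(x;2D)\subseteq X\subseteq\mathbf B(x;CD)$, and put $X^+=\{y\mid\operatorname{dist}(y,X)\le13K\}$. We assume that
$$F\ge F(x)+3K\quad\text{on }S\cap X^+.\tag{5.2}$$
Algorithm 2 will arrange this.

**Lemma 5.2 (Lifting to a tree).** Assume (5.2) and $G>G(x)-2K$ on $X$. Let $U\subseteq X$ be a compact connected polyhedron on which $G\le G(x)+2K$. Then $U\cap S=\emptyset$, and at least one of the following holds:

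**(a)** some point of $X^+$ satisfies $\|\nabla f\|\le1/2$;

**(b)** $\pi|_U$ lifts to the universal cover of $\Gamma$.

*Proof.* By (5.2), $G\ge G(x)+3K$ on $S\cap X^+$, so $U\cap S=\emptyset$.

Suppose that (a) fails. Then $\|\nabla G\|>3/8$ on $X^+$. Mollifying $-\nabla G/\max\{\|\nabla G\|,3/8\}$ gives a smooth vector field $Y$ with $\|Y\|\le1$ and $\langle\nabla G,Y\rangle\le-1/3$ on $X^+$.

Move a loop $\ell$ in $U$ along the flow of $Y$ for time $13K$. The loop stays in $X^+$, and it avoids $S$ because $G$ decreases. At the end, $G\le G(x)+2K-13K/3<G(x)-2K$ on the loop, so it lies outside $X$.

Let $\Gamma_X$ be the subgraph spanned by the centers of the blocks in $X$. Collapse the union of the stars of all other vertices of $\Gamma$ to a point. The quotient is a finite graph containing $\Gamma_X$, and the flow shows that $\pi\circ\ell$ is null-homotopic in it. Retracting the half-edges that leave $\Gamma_X$ deforms $\pi\circ\ell$ into a loop in $\Gamma_X$. By Fact 2.4(a), this loop is null-homotopic in $\Gamma_X$. Thus $\pi\circ\ell$ is null-homotopic in $\Gamma$, and Fact 2.4(b) yields (b). ∎

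Given a lift $\tilde\pi$ and a vertex $v$ of the universal cover, let $Z_v$ be the block below $v$, and put
$$U_v=\tilde\pi^{-1}(\text{star of }v)\subseteq Z_v,\qquad W_v=U_v\cap\partial Z_v.$$
Both sets are compact, and $W_v$ is the preimage of the endpoints of the star. Since $U$ is compact and connected, $V=\{v\mid U_v\ne\emptyset\}$ spans a finite tree.

### 5.2 Tree search

The following procedure either returns a better point or *raises an alarm*.

> **Algorithm 1** TreeSearch$(x)$
>
> 1. Query a grid of $X$ that refines the blocks and whose interpolant $\tilde G$ satisfies $|\tilde G-G|\le K$. If a grid point $y$ has $G(y)\le G(x)-K$, return $y$.
> 2. Let $U$ be the component of $\{y\in X\mid\tilde G(y)\le G(x)+K\}$ containing $x$. If $\pi|_U$ has no lift, raise an alarm. Otherwise fix a lift, and set $y=x$ and $\mathcal C=V$.
> 3. Repeat Steps 4–6, and return $y$ as soon as $\|y-x\|\ge D$.
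> 4. Let $v$ be a centroid of $\mathcal C$. Query a grid of $\partial Z_v$ with interpolation error at most $a/2$. If $W_v\neq\emptyset$, let $w$ minimize the interpolant over $W_v$, and replace $y$ by $w$ if $G(w)<G(y)$.
> 5. Apply descent steps for $G$ to $y$ until $G(y)$ has decreased by at least $2a$.
> 6. If $y\in U_v$, raise an alarm. Otherwise replace $\mathcal C$ by a component of $\mathcal C\setminus\{v\}$ containing a vertex $u$ with $y\in U_u$.

**Proposition 5.3 (Well-definedness and cost of TreeSearch).** Under Assumption 5.1 and (5.2), Algorithm 1 terminates after at most
$$C\Big[\big(DK^{-1/p}\big)^n+\Big(\big(Ra^{-1/p}\big)^{n-1}+a\Big)\log K\Big]\tag{5.3}$$
queries. If it returns $y$, then $F(y)\le F(x)-D/32$. If it raises an alarm, then some point of $X^+$ satisfies $\|\nabla f\|\le1/2$.

*Proof.* By Lemma 2.3(b), Step 1 needs $O((DK^{-1/p})^n)$ queries. A point returned there satisfies $F(y)\le F(x)-K$.

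Otherwise, $G>G(x)-2K$ on $X$ and $G\le G(x)+2K$ on $U$. Lemma 5.2 then justifies an alarm in Step 2. Moreover, every path in $X\cap\{G\le G(x)\}$ that starts in $U$ stays in $U$.

The set $U$ is a union of convex sets, at most one in each simplex of the triangulation. Each of them lies in a block, so its lift lies in one star and meets at most $2n+1$ stars. Hence $|V|\le CK^n$.

We claim that the following holds whenever Step 4 begins:

- $\mathcal C$ spans a subtree, and $y\in\bigcup_{u\in\mathcal C}U_u$;
- $G(y)\le G(x)$;
- $G>G(y)$ on $W_u$ for each $u\in V\setminus\mathcal C$ adjacent to $\mathcal C$.

This is clear initially, and Step 4 preserves it. Until a point is returned, the segments traversed in Step 5 lie in $X$. By (5.1), $G$ does not exceed its starting value on them. They therefore lie in $U$ and avoid the sets $W_u$ in the third property. Their lift cannot leave the stars of $\mathcal C$ without crossing one of these sets. So $y$ remains in $\bigcup_{u\in\mathcal C}U_u$.

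The choice of $w$ gives $G(w)\le\min_{W_v}G+a$. After Step 5, it follows that $G>G(y)$ on $W_v$ and that $G(y)<G(x)$. If $y\notin U_v$, then Step 6 is well defined, preserves the claim, and at least halves $|\mathcal C|$.

If $y\in U_v$, let $y^*$ minimize $G$ on $U_v$. Then $y^*\notin W_v$ and $G(y^*)<G(x)$. A small ball around $y^*$ lies in the interior of $Z_v$ and in $\{G<G(x)\}$, hence in $U_v$. Thus $\nabla G(y^*)=0$ and $\|\nabla f(y^*)\|\le1/8$, which justifies the alarm.

There are at most $1+\log_2|V|$ rounds, each with $O((Ra^{-1/p})^{n-1}+a)$ queries. This proves (5.3). Finally, a point returned in Step 3 satisfies $G(y)\le G(x)$, so
$$F(y)\le F(x)-(D-1)/16\le F(x)-D/32.\qquad∎$$

### 5.3 Complexity and separation

The outer loop obtains (5.2) by sampling $S$ once and then descending below the sampled values.

> **Algorithm 2** Tree-boosted HiFBA
>
> Start with $x^0=0$, and repeat the following *stage*.
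>
> 1. Take a cube $X_0$ made of blocks with $\mathbf B(x^0;2\sigma K)\subseteq X_0\subseteq\mathbf B(x^0;C\sigma K)$. Query a grid of $S\cap X_0$ with interpolation error at most $K$ for $F$.
> 2. Let $x$ minimize $F$ over this grid and $x^0$. Apply descent steps for $F$ to $x$ until $F(x)$ has decreased by at least $4K$.
> 3. While $\|x-x^0\|<\sigma K$, and at most $\lceil\sigma K/D\rceil$ times, replace $x$ by TreeSearch$(x)$. In case of an alarm, query a $2^{-1/(p-1)}$-net of $X^+$ and stop.
> 4. Set $x^0=x$.

**Theorem 5.4 (Complexity of the Hölder class).** Suppose that
$$\frac{n(n+1)}{n+3}<q\le n-1.\tag{5.4}$$
Then there is $\beta>0$ such that $N_{\mathcal H}(T)\le CT^{1-\beta}$ for all $T\ge1$.

*Proof.* We may assume that $T$ is large. Run Algorithm 2 with $K=T^{1/(n+1)}$.

*Correctness.* After Step 2, $F\ge F(x)+3K$ on $S\cap X_0$, and this persists as $F(x)$ decreases. Since $\sigma$ is large and $D\le K$, we have $X^+\subseteq X_0$ at each call of TreeSearch. So (5.2) holds.

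After an alarm, Proposition 5.3 and the Hölder bound show that the net contains a point with $\|\nabla f\|\le1$. This costs $O(K^n)$ queries and happens at most once.

Consider a stage that is completed. Throughout it, $F(x)\le F(x^0)=f(x^0)$. If it ends with $\|x-x^0\|\ge\sigma K$, then $f(x)\le f(x^0)-(\sigma K-1)/16$. Otherwise it makes $\lceil\sigma K/D\rceil$ calls, and $f(x)\le f(x^0)-\sigma K/32$. Since $\sigma K\le T$, there are $O(T/(\sigma K))$ stages.

*Cost.* Step 1 covers $O((\sigma K/R)^n)$ faces, each with $O((RK^{-1/p})^{n-2})$ points. Step 2 costs $O(K)$ queries. Together with (5.3), the cost of a stage divided by $\sigma K$ is at most
$$C\left[\frac{(\sigma K)^{n-1}}{R^2K^{(n-2)/p}}+\frac{D^{n-1}}{K^{n/p}}+\Big(\frac{R^{n-1}}{D\,a^{(n-1)/p}}+\frac1\sigma\Big)\log K\right].$$
This is $O(\sigma^{-1}\log K)$ provided that
$$\begin{aligned}(n-1)(1+\eta)-2r-(n-2)/p&\le-\eta,\\ (n-1)d-n/p&\le-\eta,\\ (n-1)r-d-(n-1)(d-\eta)/p&\le-\eta.\end{aligned}\tag{5.5}$$
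In that case the total number of queries is
$$O\big(T^{1-\eta/(n+1)}\log T+T^{n/(n+1)}\big).\tag{5.6}$$

*Choice of exponents.* Put
$$r_0=\frac12\Big(1+\frac{n-2}q\Big),\qquad d_0=\frac n{(n-1)p},\qquad\kappa=\frac1q-\frac1{n-1}\in[0,1).$$
For $\eta=0$, the inequalities (5.5) read $r\ge r_0$, $d\le d_0$, and $r\le(1-\kappa)d$. Since $q<n$, we have $r_0>1/p$ and $d_0<1$. By (5.4),
$$(1-\kappa)d_0-r_0\ \ge\ d_0-\kappa-r_0\ =\ \frac{n+3-n(n+1)/q}{2(n-1)}\ >\ 0.$$
We can therefore choose $d<d_0$ and $r$ with $r_0<r<(1-\kappa)d$. Then Assumption 5.1 and (5.5) hold for all small $\eta>0$, and any $\beta\in(0,\eta/(n+1))$ works. ∎

**Corollary 5.5 (The price of a one-sided majorant).** Under (5.4), there is $\beta>0$ such that
$$N_{\mathcal M}(T)=T^{1-o(1)}\qquad\text{and}\qquad N_{\mathcal H}(T)=O(T^{1-\beta}).$$
This applies, in particular, to $p=1+1/k$ and $n=k+2$ for every integer $k\ge2$.

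*Proof.* Condition (5.4) gives $\alpha=1$, so the claim follows from Theorems 4.4 and 5.4. For $q=n-1$, the first inequality in (5.4) is equivalent to $n>3$. ∎

**Example 5.6 (The case $p=3/2$, $n=4$).** Here $q=3$, and (5.5) holds with equality for $\eta=1/60$, $r=13/15$, and $d=53/60$. By (5.6), $N_{\mathcal H}(T)=O(T^{299/300}\log T)$. For fixed $L$ and $\Delta$, the Hölder class thus needs $O(\varepsilon^{-2.99}\log(1/\varepsilon))$ queries, while the paraconcave class needs $\varepsilon^{-3+o(1)}$. We have not optimized the gap.

## 6 Conclusion

For $p\in(1,2]$ and fixed $n\ge2$, the deterministic complexity of finding stationary points under a majorant of power $p$ has exponent $\min\{n-1,q\}$. No deterministic boosting of HiFBA improves its exponent on this class once $n\ge q+1$. In the range (5.4), a two-sided bound does permit an improvement, because it makes stationary points other than minimizers detectable.

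Three questions remain open here. Our lower bound loses a factor $\varepsilon^{o(1)}$ when $n\le q+1$. The exact exponent of the Hölder class in the range (5.4) is not determined. Finally, the Lipschitz class in dimension three lies exactly on the boundary of (5.4), where the method of Section 5 gives no gain.
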